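# Sharp neural network approximation and learning rates for the ideal adversarial attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal adversarial attack sends each input to the maximizer of the loss over an $\ell_p$ ball of radius $\delta$. Haldar and Song approximate this map by ReLU networks when it is piece-wise Hölder. We determine its worst-case approximation rate with no regularity assumption, for every $1<p<\infty$ and every dimension $D\ge2$. For $p=2$ and any continuous loss, a constant-depth network with $O(\delta^{-D}\epsilon^{-(D+1)}\nu^{-D/2})$ weights reproduces the ideal attack within $\epsilon\delta$ outside a set of measure $\nu$. We construct $C^\infty$ losses for which this size is necessary, up to a logarithm. As a consequence we find the largest Hölder exponent whose rate holds for all ideal attacks, which is $D/(2D+2)$ when $p=2$. We also obtain, up to logarithms, the minimax rate for learning the attack from $n$ adversarial examples.

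## 1 Introduction

An adversarial example is usually computed by solving a new optimization problem for each input [14]. One can instead train a network that outputs the perturbation in a single forward pass [4, 19]. It is then natural to ask how large this network must be.

Haldar and Song [10] treat this as a question of approximation. They describe the best attack through a projected gradient flow, assuming that the loss has finitely many critical points, all non-degenerate and well separated. They argue that the attack is then piece-wise Hölder. Building on [15, 16], they approximate a piece-wise $\omega$-Hölder map within $\epsilon$, outside a set of measure $O(\epsilon^{1/\omega})$, by a network of constant depth. For full-dimensional data it has $O(\epsilon^{-D/\omega})$ weights [10, Theorem 3.1]. The constants depend on the pieces and on the Hölder norms of the attack, and these are not bounded in terms of the model.

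Related work studies attacks through gradient flows [18] and optimal transport [1]. Jog [12] bounds the surface area of parallel sets, which include the superlevel sets of the adversarial loss. This controls the value of the maximum, but not its location. We know of no published approximation rate for the location that holds for all losses.

**Definition 1.1 (Networks).** $\mathcal F(L,W,\kappa)$ is the class of feed-forward ReLU networks $\mathbb R^D\to\mathbb R^D$ with at most $L$ layers and at most $W$ non-zero weights and biases, each bounded by $\kappa$ in absolute value.

### 1.1 Contribution

Put
$$P=\max(p,2),\qquad q=\min(p,2),\qquad r=1+\frac{D-2}{q},\qquad N(\delta,\epsilon,\nu)=\delta^{-D}\,\epsilon^{-1}\,(\nu\epsilon^{P})^{-r}.$$
The numbers $P$ and $q$ are the exponents of uniform convexity and uniform smoothness of $\ell_p$.

We first show that $O(N)$ weights suffice for every continuous loss, including the losses of ReLU models (Theorem 3.1). We then construct smooth losses that need this many, up to a logarithm, simultaneously in $\delta$, $\epsilon$ and $\nu$ (Theorem 3.2). This settles for which $\omega$ the rate of [10] extends to all ideal attacks (Corollary 3.3). Finally we derive the minimax learning rate (Theorem 4.1).

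Several ideas in the proofs have precedents.

- The consistency property (1) below is the weak axiom of revealed preference. See [6] for the relation of such axioms to supremal optimal transport.
- Lemma 2.1 is in the spirit of the isolation bounds of Beier and Vöcking [3] for arbitrary rankings under random linear constraints.
- Lemma 2.2 is related to the cap-counting arguments of convex geometry [7, 8].
- Proposition 2.3 builds a decision list greedily, as Rivest does [17].

The main new step is to order the greedy construction so that it always cuts at a *corner* of the undecided region. Counting corners instead of caps gives the sharp exponent $r$.

### 1.2 Problem definition / Notation

Fix $D\ge2$, $1<p<\infty$ and $0<\delta\le1$, and let $\mathcal X=[0,1]^D$. We write $\|\cdot\|$ for the $\ell_p$ norm, $|\cdot|$ for the Euclidean norm and $e_k$ for the coordinate vectors. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $D$ and $p$ unless stated otherwise. They may change from line to line.

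For a model $f$ and a fixed label $y$, let $F(z)=\mathcal L(f(z),y)$. We assume only that $F:\mathbb R^D\to\mathbb R$ is continuous. Write $z\succ z'$ if $(F(z),z_1,\dots,z_D)$ is lexicographically larger than $(F(z'),z'_1,\dots,z'_D)$. This is a total order, and every non-empty compact set has a largest element. A point $z$ is *feasible at* $x$ if $\|z-x\|\le\delta$.

**Definition 1.2 (Ideal attack).** Let $a(x)$ be the largest point feasible at $x$. The ideal attack is $\lambda^F(x)=a(x)-x$.

This is the point-wise attack of [10], with ties broken consistently. It is a Borel map, and it satisfies
$$z\succ a(x)\quad\Longrightarrow\quad z\text{ is not feasible at }x.\tag{1}$$

**Definition 1.3.** A map $g$ is an *$(\epsilon,\nu)$-approximation* of $\lambda^F$ if
$$\operatorname{vol}\{x\in\mathcal X:\|g(x)-\lambda^F(x)\|>\epsilon\delta\}\le\nu .$$

## 2 Structure of the ideal attack

In this section and in the proofs, we rescale so that the attack radius is $1$ and the input space is $\Omega=[0,1/\delta]^D$. Proofs are in Appendix B.

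### 2.1 Where the exponents come from

We begin with an informal count. The attack jumps where the level surfaces of $x\mapsto F(a(x))$ have edges. Edges with jumps of size $\epsilon$ can occur at spacing $\epsilon$.

Consider level surfaces at spacing $h$. An edge can be bevelled to depth $h$ independently on pieces of width $h^{1/q}$ in each of its $D-2$ directions. This gives $\epsilon^{-1}h^{-r}$ independent choices per unit volume. Each bevel changes the attack by about $\epsilon$, and together the bevels fill a fraction $h/\epsilon^P$ of the space. Setting this fraction equal to $\nu$ gives $N$.

The next two lemmas lead to a proof that no loss is worse than this.

### 2.2 Near-ties are rare

**Lemma 2.1.** For $h>0$ and $0<\epsilon\le1$, let
$$U(h,\epsilon)=\{x:\text{ some }b\succ a(x)\text{ has }\|b-x\|\le1+h\text{ and }\|b-a(x)\|>\epsilon\}.$$
The intersection of $U(h,\epsilon)$ with any unit cube has volume at most $Ch/\epsilon^P$.

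### 2.3 Counting corners

In the following lemma each point lies on two spheres with well separated centres. All later points avoid the first ball with a margin, and almost avoid the second.

**Lemma 2.2.** There is $c_0=c_0(D,p)\in(0,1]$ with the following property. Let $0<h\le c$ and $0<\epsilon\le1$. Let $x^1,\dots,x^m$ lie in a unit cube, and let $u^i,\tilde u^i$ satisfy $\|u^i\|=\|\tilde u^i\|=1$ and $\|u^i-\tilde u^i\|\ge\epsilon$. Suppose that for all $i<j$,
$$\|x^i+u^i-x^j\|\ge1+h,\qquad \|x^i+\tilde u^i-x^j\|\ge1-c_0h .$$
Then $m\le C\epsilon^{-1}h^{-r}$.

### 2.4 The attack as a list

The attack can now be imitated by a simple rule: scan a fixed list of points and return the first one that is nearly feasible.

**Proposition 2.3.** Let $0<\epsilon\le1/4$, $0<h\le c\epsilon^P$ and $h_0=c_0h/3$. There are points $z^1,\dots,z^m$ with $m\le C\delta^{-D}\epsilon^{-1}h^{-r}$ such that the following hold for all $x\in\Omega$ outside a set of volume $Ch\epsilon^{-P}\operatorname{vol}\Omega$.

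1. Some $i$ satisfies $\|z^i-x\|\le1+h+h_0$.
2. If $\|z^i-x\|\le1+h+2h_0$, and $\|z^j-x\|>1+h+h_0$ for all $j<i$, then $\|z^i-a(x)\|\le2\epsilon$.

## 3 Approximation of the ideal attack

**Theorem 3.1 (Upper bound).** Let $F$ be continuous, let $\epsilon,\nu\in(0,1]$, and put $N=N(\delta,\epsilon,\nu)$. Then $\mathcal F(C,CN,CN^C)$ contains an $(\epsilon,\nu)$-approximation of $\lambda^F$.

**Theorem 3.2 (Lower bound).**

(a) For all $\epsilon,\nu\in(0,c]$ there is $F\in C^\infty(\mathbb R^D)$, with no critical points, such that every $(\epsilon,\nu)$-approximation of $\lambda^F$ in $\mathcal F(L,W,\infty)$ satisfies
$$WL\log(2W)\ge c\,N(\delta,\epsilon,\nu).$$

(b) Fix $\delta$ and $\gamma>0$. There are a single $F\in C^\infty(\mathbb R^D)$ and $c'>0$ such that, for all small $\epsilon$, every $(\epsilon,\epsilon^\gamma)$-approximation of $\lambda^F$ in $\mathcal F(L,W,\infty)$ satisfies
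$$WL\log(2W)\ge c'\,N(\delta,\epsilon,\epsilon^\gamma)\,(\log(1/\epsilon))^{-2-2r}.$$

**Corollary 3.3.** Fix $\delta$ and $\omega>0$. Consider the statement that, as $\epsilon\to0$, the attack $\lambda^F$ has $(\epsilon,O(\epsilon^{1/\omega}))$-approximations of constant depth with $O(\epsilon^{-D/\omega})$ weights. Put
$$\omega_0=\frac{D-r}{1+Pr}.$$
If $\omega\le\omega_0$, the statement holds for every continuous loss, with constants independent of the loss. If $\omega>\omega_0$, it fails for some $C^\infty$ loss, even with constants depending on the loss.

*Proof.* The exponent of $1/\epsilon$ in $N(\delta,\epsilon,\epsilon^{1/\omega})$ is $1+Pr+r/\omega$. It is at most $D/\omega$ exactly when $\omega\le\omega_0$, and then Theorem 3.1 applies. Otherwise choose $0<\gamma<1/\omega$ with $1+Pr+r\gamma>D/\omega$, and apply Theorem 3.2(b). ∎

For $p\ge2$ the threshold is $\omega_0=D/(pD+2)$.

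*Remark.* The attack is unchanged when $F$ is composed with a strictly increasing function. The examples of Theorem 3.2 therefore occur in least squares regression, with label $0$ and the smooth model $f=e^F$.

*Remark.* The restriction on $p$ matters. For $p=\infty$, take $F(z)=z_D+z_1g(z_D)$ with $|g'|\le1/4$. The first coordinate of the attack is $\delta\operatorname{sign}g(x_D+\delta)$ wherever this is non-zero, and it can follow any finite sign pattern.

## 4 Convergence of a learned attack

Suppose we observe $(X_i,\lambda^F(X_i))$ for $i=1,\dots,n$, where $n\ge2$ and the $X_i$ are independent and uniform on $\mathcal X$. An estimator $\hat\lambda$ must then attack a fresh uniform input $X$ without access to the model. Put
$$\rho_n(\epsilon)=\min\Big\{1,\ \big(n\delta^D\epsilon^{1+Pr}\big)^{-1/(1+r)}\Big\}.$$
Below, the infimum is over all estimators and the supremum is over all continuous $F$.

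**Theorem 4.1 (Minimax rates).** For $0<\epsilon\le c$,
$$c\,\rho_n(\epsilon)\le\inf_{\hat\lambda}\sup_F\ \mathbb P\big(\|\hat\lambda(X)-\lambda^F(X)\|>\epsilon\delta\big)\le C\rho_n(\epsilon)\log^2n .$$
Let $s\ge1$, $n\delta^D\ge1$ and $\alpha_s=\min\{1/(1+r),\,s/(1+Pr)\}$. Then, with constants depending also on $s$,
$$c\,(n\delta^D)^{-\alpha_s}\le\inf_{\hat\lambda}\sup_F\ \delta^{-s}\,\mathbb E\|\hat\lambda(X)-\lambda^F(X)\|^s\le C(n\delta^D)^{-\alpha_s}\log^3n .$$
The upper bounds are attained by ReLU networks. The lower bounds hold already for $C^\infty$ losses with no critical points.

For $p=2$ and fixed $\delta$, the minimax mean squared error is thus $n^{-2/(D+2)}$ up to logarithms.

## 5 Discussion and conclusion

**Cost of the discontinuities.** Fix $\epsilon$ and let $p\ge2$. Locating an interface up to volume $\nu$ takes about $\nu^{-(D-1)/2}$ weights if it is $C^2$, and $\nu^{-(D-1)}$ if it is Lipschitz [16]. The jumps of an ideal attack cost $\nu^{-D/2}$. In high dimension this exponent is close to that of $C^2$ interfaces, although the loss is arbitrary.

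**Limitations.** At constant depth, Theorems 3.1 and 3.2(a) differ by a factor $\log N$. We do not track the dependence of constants on $D$, and we do not treat data of lower intrinsic dimension. The loss in Theorem 3.2(b) has degenerate critical points, so faster rates remain possible for a fixed non-degenerate loss. Theorem 4.1 concerns learning the attack and does not address the convergence of the defense.

**Conclusion.** For $1<p<\infty$, neural networks approximate the ideal attack at a polynomial rate without any smoothness of the attack. The best rate valid for all losses is determined by the convexity and smoothness of the attack ball.

## Appendix A. Supporting results

**(S1) Scalar estimates.** Put $J(t)=|t|^{p-1}\operatorname{sign}t$, applied to vectors coordinate-wise. Put $\beta(t,s)=(|t|+|s|)^{p-2}s^2$, with $\beta(0,0)=0$. By homogeneity and Taylor's formula,
$$|t-s|^p-|t|^p+pJ(t)s\asymp\beta(t,s),\qquad |J(t)-J(s)|\asymp(|t|+|s|)^{p-2}|t-s| .$$
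For bounded $t$ and $s$ we have $cJ(t)^2s^2\le\beta(t,s)\le C|s|^q$.

**(S2) Uniform convexity** [11]. If $\|u\|,\|v\|\le1$, then $\|(u+v)/2\|\le1-c\|u-v\|^P$.

**(S3) Smooth functions** [15, Theorem 5]. Let $g$ be $C^\infty$ on a compact interval, and let $\gamma>0$. Then $g$ is uniformly approximated within $\xi$ by a ReLU network with $O(\xi^{-\gamma})$ weights. The depth is independent of $\xi$, and the weights are polynomially bounded in $1/\xi$.

**(S4) VC dimension** [2]. Thresholds of a fixed ReLU architecture with $W$ parameters and $L$ layers have VC dimension $O(WL\log(2W))$.

After unused units are deleted, there are at most $e^{CV}$ sparse architectures with $WL\log(2W)\le V$. By Sauer's lemma [9], their union has VC dimension at most $CV$. The same bound holds for fixed Boolean combinations of boundedly many such thresholds.

**(S5) Empirical risk minimization** [5, Section 5.1]. For a class of $\{0,1\}$-valued losses of VC dimension $v\ge1$, an empirical minimizer has expected risk at most twice the infimal risk plus $Cv(\log n)/n$.

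The sets whose volume we take below are Borel sets or projections of Borel sets, so they are measurable [13].

## Appendix B. Proofs

### B.1 Proof of Lemma 2.1

We may assume $h\le c\epsilon^P$. For $x\in U(h,\epsilon)$ and a corresponding $b$, put $u=a(x)-x$ and $\tilde u=b-x$. By (1), $1<\|\tilde u\|\le1+h$.

**Valleys.** Fix a vector $e$ with $|e|\asymp1$, and numbers $0<\gamma\le1$ and $d\ge2h$. Call $x$ a *valley* if
$$\|u+\gamma e\|\le1,\qquad\|\tilde u-\gamma e\|\le1-d .$$
Put $\eta=\gamma h/d\le\gamma/2$. By convexity, $a(x)$ is feasible at $x-se$ for $s\in[0,\gamma]$, and $b$ is feasible at $x+se$ for $s\in[\eta,\gamma]$.

Two valleys $x$ and $x+se$ cannot have $s\in[\eta,\gamma]$. Otherwise $a(x+se)\succeq b\succ a(x)$, while $a(x+se)$ is feasible at $x$, contradicting (1).

On a line in direction $e$, choose a maximal set of valley times with gaps at least $\eta$. The gaps then exceed $\gamma$, and every valley time is within $\eta$ of a chosen one. Hence the valleys in a unit cube have volume at most $C\eta/\gamma=Ch/d$.

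**Case 1: $\|u\|\le1-\epsilon/4$.** Let $e$ be the signed coordinate vector of the largest coordinate of $\tilde u$ in modulus. Then $x$ is a valley with $\gamma\asymp d\asymp\epsilon$. These points have volume at most $Ch/\epsilon$.

**Case 2: $\|u-\tilde u\|\ge1/(8D)$.** By (S2), $\|(u+\tilde u)/2\|\le1-2d$ for a small constant $d$. Take $\gamma=1$, and choose $e$ from a fixed finite set with $\|e-(\tilde u-u)/2\|\le d$. Then $x$ is a valley. These points have volume at most $Ch$.

**Case 3: neither condition holds.** We split into boundedly many subcases, permuting and reflecting coordinates. We may assume that $x$ lies in a cube $Q$ of side $1/(8D)$ with centre $x^Q$, and that $u_D=\max_k|u_k|\ge3/(4D)$. Both $a(x)$ and $b$ then belong to
$$Z=\{z:(z-x^Q)_D\ge1/(2D)\}.$$
Also $(z-x')_D\ge1/(4D)$ for all $z\in Z$ and $x'\in Q$.

The normalizations of $u$ and $\tilde u$ are at least $\epsilon/2$ apart. So one of the ratios $u_k/u_D$ differs from $\tilde u_k/\tilde u_D$ by at least $c\epsilon$. Writing $S(w)=w_1/w_D$, we may assume $S(\tilde u)-S(u)\ge c\epsilon$. Both numbers lie in $[-2,2]$.

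For $|\tau|\le2$ put $e^\tau=e_1-J(\tau)e_D$. If $w_D>0$, then
$$\frac{d}{ds}\Big|_{s=0}\|w-se^\tau\|^p=-pJ(w_D)\big(J(S(w))-J(\tau)\big).\tag{2}$$
Let $V_\tau$ be the set of points in the present subcase for which $\tau$ lies in the middle third of $[S(u),S(\tilde u)]$. Take $\gamma=c\epsilon$ with $c$ small. By (2), both $\|u+se^\tau\|$ and $\|\tilde u-se^\tau\|$ decrease on $[0,\gamma]$. By (S2),
$$\|\tilde u-\gamma e^\tau\|\le\|\tilde u-\tfrac\gamma2e^\tau\|\le(1+h)(1-c\gamma^P).$$
So the points of $V_\tau$ are valleys with $d\asymp\epsilon^P$.

Let $a^Z(x)$ be the largest point of $Z$ feasible at $x$, when there is one. Define
$$G_\tau=\{x\in Q:|S(a^Z(x)-x)-\tau|\le C\gamma\}.$$
Since $a^Z$ does not depend on $\tau$, we have $\int\operatorname{vol}G_\tau\,d\tau\le C\gamma$.

Consider a line $x(s)=x(0)+se^\tau$. Let $t<t'$ be consecutive chosen times of $V_\tau$ on it. We claim that the line spends time at least $\gamma/2$ in $G_\tau$ between $t$ and $t'$.

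Let $z^*$ be the largest point of $Z$ that is feasible throughout some subinterval of $[t,t']$ of length $\gamma/2$. The set of such points is compact. It contains $a(x(t'))$ and the point $b$ attached to $x(t)$.

By (1), $z^*$ is infeasible at time $t$. At time $t'$, either it is infeasible, or it equals $a(x(t'))$ and its distance from $x(s)$ is increasing by (2). Hence the strictly convex function $\|z^*-x(s)\|^p$ has its minimum in $(t,t')$. Choose an interval $I\subset[t,t']$ of length $\gamma/2$ that contains the minimizing time and on which $z^*$ is feasible.

Let $s\in I$ and $z=a^Z(x(s))$. If $z\ne z^*$, then $z\succ z^*$. In that case $z$ is infeasible at times $t$ and $t'$, and its interval of feasibility is shorter than $\gamma/2$. In both cases $s$ is within $\gamma/2$ of the time in $(t,t')$ that minimizes $\|z-x(\cdot)\|$. At that time $S(z-x(\cdot))=\tau$, by (2). Since $S$ is Lipschitz in this range, $x(s)\in G_\tau$. This proves the claim.

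Integrating over lines gives
$$\operatorname{vol}V_\tau\le C\eta\,(1+\operatorname{vol}G_\tau/\gamma),\qquad\text{so}\qquad\int_{-2}^2\operatorname{vol}V_\tau\,d\tau\le C\eta .$$
Each point of the subcase lies in $V_\tau$ for an interval of $\tau$ of length at least $c\epsilon$. The subcase therefore has volume at most $C\eta/\epsilon\le Ch/\epsilon^P$. ∎

### B.2 Proof of Lemma 2.2

The hypotheses pass to subsequences, so we may split the indices into boundedly many groups. In particular we may assume that the points lie in a ball of small constant radius about the origin.

Fix $i<j$, and write $\Delta=x^j-x^i$, $u=u^i$ and $\tilde u=\tilde u^i$. Raising the hypotheses to the power $p$ and using (S1) gives
$$J(u)\cdot\Delta\le-h+C\sum_k\beta(u_k,\Delta_k),\qquad J(\tilde u)\cdot\Delta\le c_0h+C\sum_k\beta(\tilde u_k,\Delta_k).\tag{3}$$
Given any constants $c,C$, we can choose $K\ge1$ with $K\asymp h^{1-2/q}$ such that
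$$C|y|^q\le ch/2+K|y|^2\quad\text{for all }y.\tag{4}$$
Put $w=(h/K)^{1/2}\asymp h^{1/q}$. Then $hw^{D-2}\asymp h^r$.

**Large angles: $\|u-\tilde u\|\ge1/(8D)$.** By strict convexity and compactness, $J(u)\cdot(u-\tilde u)\ge c$ and $J(\tilde u)\cdot(u-\tilde u)\le-c$. After grouping, one vector $e$ with $|e|=1$ satisfies $J(u)\cdot e\ge c$ and $J(\tilde u)\cdot e\le-c$ for all indices.

Let $y^i$ be the orthogonal projection of $x^i$ on $e^\perp$, and put $\Delta'=y^j-y^i$. By (3),
$$|e\cdot\Delta|\le C(|\Delta'|+c_0h+|\Delta|^q).$$
Since $|\Delta|$ is small and $q>1$, this gives $|\Delta|\le C(|\Delta'|+c_0h)$.

Let $g^i$ be the convex combination of $J(u)$ and $J(\tilde u)$ that is orthogonal to $e$. Both weights are at least $c$. For small $c_0$, (3) and (4) give
$$g^i\cdot\Delta'\le-ch+K|\Delta'|^2 .$$
Let $E_i\subset e^\perp$ consist of the points $\zeta=y^i+sg^i/K+\xi$ with $1/8\le s\le1/4$ and $|\xi|\le c'w$, where $c'$ is small. For such $\zeta$,
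$$|y^j-\zeta|^2-|y^i-\zeta|^2\ge cw^2/4+\tfrac12|\Delta'|^2-2|\xi||\Delta'|\ge cw^2/8 .$$
Put $\ell_i=|g^i|/K+w\le C/K$. The set $E_i$ has $(D-1)$-dimensional volume at least $c\ell_iw^{D-2}$, and $|y^i-\zeta|\le\ell_i$ on it. Thus
$$|y^j-\zeta|\ge|y^i-\zeta|+cw^2/\ell_i\qquad(\zeta\in E_i,\ j>i).$$
For fixed $\zeta$, the intervals $[\,|y^i-\zeta|,\ |y^i-\zeta|+cw^2/\ell_i)$ with $\zeta\in E_i$ are therefore disjoint. They lie in $[0,C/K]$. Integrating over the bounded range of $\zeta$ gives $mw^D\le C/K$, that is, $m\le Ch^{-r}$.

**Small angles: $\|u-\tilde u\|<1/(8D)$.** After grouping, we may assume $u_D,\tilde u_D\ge c$. Put $v_k=u_k/u_D$ and $\tilde v_k=\tilde u_k/\tilde u_D$ for $k<D$. We may also assume that
$$\rho:=|v_1-\tilde v_1|=\max_{k<D}|v_k-\tilde v_k|\ge c\epsilon .$$
Now write $\Delta'=(\Delta_1,\dots,\Delta_{D-1})$ and $\Delta''=(\Delta_2,\dots,\Delta_{D-1})$, and define $x''$ likewise.

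Divide the inequalities (3) by $J(u_D)$ and $J(\tilde u_D)$. Each takes the form $\Delta_D-C\Delta_D^2\le T$, with $\Delta_D$ and $T$ small. This implies $\Delta_D\le T+4CT^2$. Bounding $T^2$ by the last part of (S1), we obtain
$$\begin{aligned}\Delta_D+J(v)\cdot\Delta'&\le-ch+C\beta(v_1,\Delta_1)+C|\Delta''|^q,\\ \Delta_D+J(\tilde v)\cdot\Delta'&\le Cc_0h+C\beta(\tilde v_1,\Delta_1)+C|\Delta''|^q.\end{aligned}\tag{5}$$

Let $v^*$ be whichever of $v_1,\tilde v_1$ has the larger modulus. Let $t$ lie between $v_1$ and $\tilde v_1$, with $\rho/8\le|t-v^*|\le\rho/4$. Then $|v^*|/2\le|t|\le|v^*|$. Define $\alpha$ and $g\in\mathbb R^{D-2}$ by
$$(J(t),g)=\alpha J(v)+(1-\alpha)J(\tilde v).$$
By (S1), both $\alpha$ and $1-\alpha$ are at least a constant $c_1>0$. We claim that, for small $c_0$,
$$\Delta_D+J(t)\Delta_1+g\cdot\Delta''\le-ch+C\beta(t,\Delta_1)+C|\Delta''|^q.\tag{6}$$

Averaging (5) with weights $\alpha$ and $1-\alpha$ proves (6) whenever
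$$\beta(v_1,\Delta_1)+\beta(\tilde v_1,\Delta_1)\le C\beta(t,\Delta_1)+C|\Delta''|^q .$$
This holds if $p\ge2$, and it holds if $|v^*|\ge2\rho$. If $p<2$ and $|v^*|<2\rho$, the left side is at most $2|\Delta_1|^p$. The inequality then holds when $|\Delta_1|\ge c_2\rho$ or $|\Delta_1|\le C_2|\Delta''|$, for any fixed $c_2$ and $C_2$.

It remains to consider $p<2$, $|v^*|<2\rho$ and $C_2|\Delta''|<|\Delta_1|<c_2\rho$. Here $|J(v_1)-J(\tilde v_1)|\ge c\rho^{p-1}$, while $|J(v_k)-J(\tilde v_k)|\le C\rho^{p-1}$ for all $k$. For large $C_2$, the two left sides of (5) therefore differ by at least $c\rho^{p-1}|\Delta_1|$.

Average (5) after moving weight $c_1/2$ toward the larger left side. The averaged left side exceeds that of (6) by at least $c\rho^{p-1}|\Delta_1|$. For small $c_2$, this absorbs the terms $C|\Delta_1|^p$ on the right. The first inequality still has weight at least $c_1/2$, so (6) follows.

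Now consider the test functions
$$\Phi_{s,\zeta}(x)=x_D-p^{-1}\theta^{1-p}|x_1-s|^p-2K|x''-\zeta|^2,$$
where $\theta$ is a small constant. Let $E_i$ consist of the parameters
$$s=x^i_1+\theta t,\qquad\zeta=(x^i)''+g/(4K)+\xi,$$
with $t$ and $g$ as above and $|\xi|\le c'w$. These sets lie in a fixed bounded region, and each has volume at least $c\epsilon w^{D-2}$. On $E_i$ we have $|\Phi_{s,\zeta}(x^i)|\le C$, and (S1) gives
$$\Phi_{s,\zeta}(x^j)-\Phi_{s,\zeta}(x^i)\le\Delta_D+J(t)\Delta_1+g\cdot\Delta''-c\theta^{1-p}\beta(\theta t,\Delta_1)+4K\xi\cdot\Delta''-2K|\Delta''|^2 .$$
Note that $\theta^{1-p}\beta(\theta t,\Delta_1)\ge\theta^{1-q}\beta(t,\Delta_1)$. For small $\theta$ and $c'$, (6) and (4) therefore bound the right side by $-ch+4K|\xi|^2\le-ch/2$.

So each parameter pair belongs to at most $C/h$ of the sets $E_i$. Hence $m\epsilon w^{D-2}\le C/h$, as required. ∎

### B.3 Proof of Proposition 2.3

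Put $R=1+h+3h_0\le1+2h$ and $U=U(2h,\epsilon)$.

**Reduction to finite sets.** Tile $\Omega$ by equal cubes of $\ell_p$ diameter at most $h_0$. Choose a representative in each cube, all at the same offset. By Lemma 2.1 and averaging, the offset can be chosen so that a fraction at most $Ch/\epsilon^P$ of the representatives lie in $U$. The exceptional set is the union of their cubes with $U\cap\Omega$.

The *candidates* are the points $a(x)$ for representatives $x$, together with a finite $1/4$-net of the unit neighbourhood of $\Omega$.

**The construction.** We maintain a set $T$ of undecided representatives, initially all of them. Whenever a point $z$ is appended to the list, we delete from $T$ every $x$ with $\|x-z\|\le1+h$. A point $x\in T$ is a *witness* against a candidate $b$ if
$$\|b-x\|\le R,\qquad a(x)\succ b,\qquad\|a(x)-b\|>\epsilon .$$
Every $x\in T$ is a witness against some candidate. Indeed, the net points nearest to $x\pm\frac34e_1$ are feasible at $x$ and at least $1$ apart.

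While $T$ is non-empty, run the following phase.

1. Let $b$ be the largest candidate that has a witness.
2. Go through its witnesses in the order specified below. If a witness $x$ is still in $T$, call it a *record* and append $a(x)$. This deletes $x$.
3. Append $b$.

Each phase has a record. So the process ends, and the length of the list is at most twice the number of records.

**Correctness.** No entry has a witness at the moment it is appended. For $a(x)$ this follows from the maximality of $b$. For $b$ it holds because all its witnesses have been deleted.

Let $x$ be non-exceptional, with representative $x'$. Neither point lies in $U$. The larger of $a(x),a(x')$ is within $1+h_0$ of both points, so $\|a(x)-a(x')\|\le\epsilon$.

Statement 1 holds because $x'$ is eventually deleted. Under the hypotheses of statement 2, $x'$ is in $T$ when $z^i$ is appended, and $\|z^i-x'\|\le R$. Since $x'$ is not a witness, either $\|z^i-a(x')\|\le\epsilon$ or $z^i\succ a(x')$. As $x'\notin U$, the second alternative implies the first. This proves statement 2.

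**The order of the witnesses.** Let $x$ be a witness against $b$, and put $w=b-x$ and $\lambda=a(x)-x$. For $k=1,2$, choose $\sigma^k=\pm e_k$ with $\sigma^k\cdot w\ge0$. Since $\|w+s\sigma^k\|\ge s$ for $s\ge0$, there is $s_k\in[0,R/2]$ with $\|w+s_k\sigma^k\|=R-s_k$. Put
$$v^k=\frac{w+s_k\sigma^k}{R-s_k}.$$
Then $\|v^k\|=1$ and $\sigma^k\cdot v^k\ge0$.

At least one $v^k$ is more than $\epsilon/10$ from $\lambda$. Suppose not, and say $s_1\ge s_2$. Take the inner product of $\sigma^1$ with the two expressions $w=(R-s_k)v^k-s_k\sigma^k$. This gives
$$s_1=(R-s_2)\,\sigma^1\cdot(v^1-v^2)-(s_1-s_2)\,\sigma^1\cdot v^1\le R\epsilon/5 .$$
Then $\|w-\lambda\|\le\epsilon/10+2h+2s_1<\epsilon$, a contradiction.

Fix such a $k$, and write $\sigma(x)=\sigma^k$, $s(x)=s_k$ and $\tilde u(x)=v^k$. The witnesses are processed in decreasing order of $s(x)$.

**Counting records.** For each record $x$ there is a vector $u$ with
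$$\|u\|=1,\qquad\|\lambda-u/4\|\le3/4,\qquad\|u-\tilde u(x)\|\ge\epsilon/20 .$$
It is found as follows.

- If $\|\lambda\|\ge1-\epsilon/20$, take $u=\lambda/\|\lambda\|$.
- If $1/2\le\|\lambda\|<1-\epsilon/20$, the middle condition holds for all unit vectors within $\epsilon/5$ of $\lambda/\|\lambda\|$. One of them satisfies the last condition.
- If $\|\lambda\|<1/2$, take $u=-\tilde u(x)$.

Let $x'$ be a later record with $\sigma(x')=\sigma(x)=\sigma$. Since $\|a(x)-x'\|>1+h$,
$$\|x+u/4-x'\|\ge1/4+h .$$
Put $s=s(x)$ and $o=b+s\sigma=x+(R-s)\tilde u(x)$. If $x'$ belongs to the same phase, then $s(x')\le s$, and
$$\|o-x'\|\ge(R-s(x'))-(s-s(x'))=R-s .$$
If it belongs to a later phase, then $\|b-x'\|>1+h$, so $\|o-x'\|\ge R-s-3h_0$. Since $R-s\ge1/2$, both cases give
$$\|x+\tilde u(x)/4-x'\|\ge1/4-3h_0=1/4-c_0h .$$
Dilate by $4$ and apply Lemma 2.2, separately for each of the four values of $\sigma$ and each of $C\delta^{-D}$ unit cubes. There are at most $C\delta^{-D}\epsilon^{-1}h^{-r}$ records. ∎

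### B.4 Proof of Theorem 3.1

Apply Proposition 2.3 with accuracy $\epsilon/4$ and $h=c\nu\epsilon^P$. The list has length $m\le CN$, and the exceptional set is a fraction at most $\nu/2$ of $\Omega$.

**Distances.** Let $\phi(t)=|t|^p$ for $|t|\le2$. Extend $\phi$ so that it is smooth away from $0$, at least $2^p$ for $|t|\ge2$, and constant for $|t|\ge3$. A dyadic partition of unity gives
$$\phi(t)=\phi_0(t)+\sum_{l\ge1}2^{-lp}\phi_1(2^lt),$$
where $\phi_0$ and $\phi_1$ are smooth, and constant outside a bounded interval. Keep $O(\log(1/h))$ terms, clip their arguments to that interval, and apply (S3). Since $q>1$, this approximates $\phi$ on $\mathbb R$ within $ch$, at constant depth, with $Ch^{-(1-1/q)}$ weights.

For each coordinate $k$, compute $\phi(x_k-t)$ in this way at the $C\delta^{-1}h^{-1/q}$ nodes $t$ of a grid of spacing $ch^{1/q}$. The cost is $C\delta^{-1}h^{-1}\le CN$.

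The derivative of $\phi$ is $(q-1)$-Hölder. Linear interpolation between nodes therefore gives functions $T_i(x)$ within $c'h$ of $\sum_k\phi(x_k-z^i_k)$, for any prescribed constant $c'>0$. Each $T_i$ costs $O(1)$ further weights. Hence there is an interval of thresholds $\tau$, of length $ch$, for which
$$\|z^i-x\|\le1+h+h_0\ \Longrightarrow\ T_i(x)\le\tau\ \Longrightarrow\ \|z^i-x\|\le1+h+2h_0 .$$
Replace each indicator $\mathbf 1\{T_i\le\tau\}$ by a ReLU ramp of width $c\nu h/m$. By averaging over $\tau$, some threshold makes all ramps equal to their indicators outside a fraction $\nu/2$ of $\Omega$.

**Selecting the first entry.** Pad the indicators with zeros and arrange them, row by row, in a square array $(b_{ij})$ of side $\lceil\sqrt m\rceil$. Index the list in the same way. Compute
$$R_i=\min\Big(1,\sum_jb_{ij}\Big),\qquad A_i=\Big(R_i-\sum_{i'<i}R_{i'}\Big)_+,$$
$$S_j=\sum_i(b_{ij}+A_i-1)_+,\qquad B_j=\Big(S_j-\sum_{j'<j}S_{j'}\Big)_+ .$$
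Then $A$ marks the first non-zero row, and $B$ marks the first non-zero entry of that row. The network outputs
$$\sum_{i,j}(A_i+B_j-1)_+\,z^{ij}-x .$$
This takes constant depth and $O(m)$ weights. Proposition 2.3 gives the required accuracy. All weights, including those that undo the rescaling, are at most $CN^C$. ∎

### B.5 Proof of Theorem 3.2

**Coordinates.** We use linear coordinates $(s,y,t)\in\mathbb R\times\mathbb R^{D-2}\times\mathbb R$.

- For $p\le2$, let $z=(2^{-1/p}(t+s),\,2^{-1/p}(t-s),\,y)$.
- For $p>2$, let $z=(s,\,t\mathbf v+y)$, where $\mathbf v=(D-1)^{-1/p}(1,\dots,1)$ and $y\in\mathbf v^\perp\cong\mathbb R^{D-2}$.

By (S1), the unit ball is contained in
$$\{t\le1-c(|s|^P+|y|^q)\}.\tag{7}$$
For small $|s|$, the largest $t$ in the ball is $1-\varphi(s)$, attained at $y=0$. The function $\varphi$ is even and convex, and $\varphi(s)\asymp|s|^P$.

**The losses.** Let $\theta=C\epsilon$ with $C$ large, and let $h\le c\theta^P$. Put $\eta=c\,h\theta^{1-P}$. With small enough constants,
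$$6h\le\varphi(\theta),\qquad\eta\le\theta/10,\qquad\varphi(\eta)\le\varphi(\theta)-\varphi(\theta-2\eta)\le h .$$
Call the slab $|s-k\theta|\le\eta$ an *odd* or *even ridge*, according to the parity of the integer $k$. Using rescalings of a fixed bump, choose a smooth periodic function $\chi(s)\in[0,3\varphi(\theta)]$ with these properties:

- $\chi=0$ at odd multiples of $\theta$;
- $\chi\ge\varphi(\theta)+3h$ on even ridges, with equality at even multiples of $\theta$;
- $\chi=3\varphi(\theta)$ off the ridges.

Put $w=Ah^{1/q}$ and $H=Ah$, where $A$ is a large constant. For $\pi\in2\theta\mathbb Z\times w\mathbb Z^{D-2}\times H\mathbb Z$, consider the disjoint boxes
$$B_\pi=\pi+\{|s|<\theta/2,\ |y|_\infty<w/2,\ |t|<H/2\}.$$
Let $\psi_\pi$ be a rescaled fixed bump with values in $[0,1]$, supported in $B_\pi$ and equal to $1$ on the concentric box of half the size. For bits $\sigma_\pi\in\{0,1\}$, define
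$$F_\sigma=t+V_\sigma,\qquad V_\sigma=-\chi(s)+6h\sum_\pi\sigma_\pi\psi_\pi .$$
Then $V_\sigma\le0$. For large $A$ we have $\partial_tF_\sigma\ge1/2$, so $F_\sigma$ has no critical points.

**The attack reveals the bits.** Give a point $z$ feasible at $x$ the score $F_\sigma(z)-t_x-1+\varphi(\theta)$. Let $d_x$ be the distance from $s_x$ to $2\theta\mathbb Z$. The nearest odd ridge offers the score
$$\varphi(\theta)-\varphi(\theta-d_x)\ge d_x\varphi(\theta)/\theta\ge0.\tag{8}$$
Points off the ridges have negative score, so $a(x)$ lies on a ridge.

On an even ridge the score is at most $(t_z-t_x-1)-3h+6h\sum_\pi\sigma_\pi\psi_\pi(z)$. So if $z=a(x)$ lies on an even ridge, then its score is at most $3h$, and $z\in B_\pi$ for some $\pi$ with $\sigma_\pi=1$. By (7), it also satisfies
$$1-3h\le t_z-t_x\le1,\qquad|s_z-s_x|\le\theta/4,\qquad|y_z-y_x|\le w/4.\tag{9}$$

Define the test boxes
$$Q_\pi=\pi-(0,0,1)+\{|s|\le\eta,\ |y|_\infty\le w/8,\ |t|\le H/8\},$$
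and let $x\in Q_\pi$. All points on odd ridges have score at most $h$.

- If $\sigma_\pi=1$, the feasible point $(s_\pi,y_x,t_x+1-\varphi(d_x))$ has score at least $2h$. So $a(x)$ lies on an even ridge, and $|s_{a(x)}-s_x|\le\theta/4$.
- If $\sigma_\pi=0$, then $a(x)$ cannot lie on an even ridge, since (9) would place it in $B_\pi$. So $|s_{a(x)}-s_x|\ge\theta-2\eta\ge3\theta/4$.

Thus any vector within $\epsilon$ of $a(x)-x$ determines $\sigma_\pi$: compare the modulus of its $s$-coordinate with $\theta/2$.

The number of test boxes inside $\Omega$ is $M\asymp\delta^{-D}\theta^{-1}h^{-r}$. They fill a fraction $\asymp\eta/\theta\asymp h/\theta^P$ of $\Omega$.

**Part (a).** Take $h=C\nu\theta^P$, so that this fraction is at least $8\nu$. Then $M\asymp N$. Set the bits of all other boxes to zero.

Suppose that every $\sigma\in\{0,1\}^M$ has an $(\epsilon,\nu)$-approximation with $WL\log(2W)\le V$. Pick one point in each test box, all at the same offset, and decode the bits from the network's values there. For some offset, the average over $\sigma$ of the fraction of wrong bits is at most $1/8$. At least half of the $\sigma$ are then decoded with at most $M/4$ errors.

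A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ elements. So the networks produce at least $e^{M/8}/2$ patterns on these $M$ points. By Sauer's lemma and (S4), $V\ge cM$.

**Part (b).** Here constants may depend on $\delta$ and $\gamma$. Let $t_0$ be the $t$-coordinate of the centre of $\Omega$, and put $I_k=[1/(k+1),1/k]$. For large $k$, let $V_k$ be the perturbation above with
$$\theta_k=C2^{-k},\qquad h_k=Ck^22^{-\gamma k}\theta_k^P .$$
Use only the test boxes in $\Omega$ on which $t-t_0$ lies in the middle fifth of $I_k$. They fill a fraction at least $8\cdot2^{-\gamma k}$ of $\Omega$. Their number is
$$M_k\asymp k^{-2-2r}N(\delta,2^{-k},2^{-\gamma k}).$$
By the argument of part (a), we can choose the bits of $V_k$ so that a $(2^{-k},2^{-\gamma k})$-approximation on these boxes requires $WL\log(2W)\ge cM_k$.

Let $\zeta_k$ be a rescaled cutoff with values in $[0,1]$, supported in the interior of $I_k$ and equal to $1$ on its middle three fifths. Put $\tilde t=t-t_0-1$ and $\Lambda(v)=\operatorname{sign}(v)e^{-1/v^2}$. Define
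$$F=\Lambda\Big(\tilde t+\sum_{k\ge k_0}\zeta_k(\tilde t)V_k\Big).$$
On the $k$-th slab, the argument of $\Lambda$ is $O(1/k)$, and its derivatives of any fixed order are $2^{O(k)}$. Each derivative of $\Lambda$ is $O(e^{-ck^2})$ there. So all derivatives of $F$ tend to zero as $\tilde t\to0$, and $F$ is $C^\infty$.

The function $\Lambda$ is strictly increasing and every $V_k$ is non-positive. By (8), for $x$ in a selected test box every maximizer has $t_z\ge t_x+1-\varphi(\theta_k)$. It therefore lies where $\zeta_k=1$. Hence the attack for $F$ agrees on these boxes with the attack for $t+V_k$. Choosing $k$ with $2^{-k-1}<\epsilon\le2^{-k}$ completes the proof. ∎

### B.6 Proof of Theorem 4.1

**Lower bounds.** Use the losses $F_\sigma$ with $h=c\rho_n(\epsilon)\theta^P$ and independent fair bits.

Switching $\sigma_\pi$ from $1$ to $0$ only lowers the loss, and only in $B_\pi$. So it changes $a(x)$ only if $a(x)\in B_\pi$ before the switch. In that case $a(x)$ lies on an even ridge and has score at most $3h$. By (8), $d_x\le C\eta$. Together with (9), this places $x$ in a box $Q^*_\pi$ that does not depend on $\sigma$ and has volume at most $C\operatorname{vol}Q_\pi$. If the constant in $h$ is small enough,
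$$\frac{\operatorname{vol}Q^*_\pi}{\operatorname{vol}\Omega}\le C\delta^D\theta^{1-P}h^{1+r}\le\frac1{2n}.$$

With probability at least $1/2$, no sample falls in $Q^*_\pi$. The data are then the same for both values of $\sigma_\pi$. Hence every estimator errs by more than $\epsilon$ at each point of $Q_\pi$ with probability at least $1/4$. The test boxes fill a fraction $\asymp\rho_n(\epsilon)$ of $\Omega$, which gives the first lower bound.

The second follows from Markov's inequality, applied with $\epsilon=c$ and with $\epsilon=c(n\delta^D)^{-1/(1+Pr)}$.

**Upper bounds.** We return to the original scale and allow any $\epsilon\in(0,1]$. We may assume $\nu:=\rho_n(\epsilon)<1$, so that $N(\delta,\epsilon,\nu)=n\nu$.

Take the network class of Theorem 3.1 for accuracy $(\epsilon/D,\nu)$. Choose $g$ in it to minimize the number of samples with $\|g(X_i)-\lambda^F(X_i)\|_\infty>\epsilon\delta/D$. The infimal risk is at most $\nu$. By (S4), the loss class has VC dimension at most $Cn\nu\log n$. So (S5) bounds the expected risk by $C\nu\log^2n$. Since $\|\cdot\|\le D\|\cdot\|_\infty$, the first upper bound follows.

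For the second, let $g_j$ be this estimator for $\epsilon=2^{-j}$, where $1\le j\le j_*=\lceil\log_2n\rceil$. Put $\hat\lambda_0=0$. Obtain $\hat\lambda_j$ from $\hat\lambda_{j-1}$ by adding $g_j-\hat\lambda_{j-1}$, with each coordinate clipped to $[-3\cdot2^{-j}\delta,\,3\cdot2^{-j}\delta]$. The result $\hat\lambda=\hat\lambda_{j_*}$ is a ReLU network.

Suppose that $g_1,\dots,g_j$ all meet their accuracies at $x$. Then no clipping occurs up to step $j$, and the later steps move each coordinate by at most $3\cdot2^{-j}\delta$ in total. So $\|\hat\lambda(x)-\lambda^F(x)\|_\infty\le4\cdot2^{-j}\delta$. Splitting according to the first index that fails gives
$$\delta^{-s}\,\mathbb E\|\hat\lambda(X)-\lambda^F(X)\|^s\le Cn^{-s}+C\log^2n\sum_{j=1}^{j_*}2^{-js}\rho_n(2^{-j}).$$
Finally, $\epsilon^s\rho_n(\epsilon)\le(n\delta^D)^{-\alpha_s}$ for every $\epsilon\in(0,1]$, which gives the claim. ∎
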